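\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}

\title{Nonparametric estimation of an ergodic scalar diffusion from sparse observations: minimax rates under polynomial mixing and the critical time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the coefficients of a stationary scalar diffusion from $n$ observations separated by a time step $\Delta\geq1$ that may tend to infinity. When the mixing coefficient $\beta_X$ obeys two-sided polynomial bounds, the effective sample size is $N=n\beta_X(\Delta)/\Delta^2$. For a drift $b$ of H\"older smoothness $s\geq0$ and a non-degenerate diffusion coefficient $\sigma$ of smoothness $\max(s,1/2)$, the minimax rates in probability, in $\LL$ on a compact interval, are $N^{-(s+1)/(2s+5)}$ for $\sigma^2$ and $N^{-s/(2s+5)}$ for $b$. The estimators use $s$ but no knowledge of the tails or of the mixing rate, and the lower bound holds around every model of the class. In particular, if $\sigma$ is bounded above and below on the real line and $xb(x)/\sigma^2(x)\to-d<-1/2$, then $\sigma^2$ can be estimated at step $\Delta=n^\gamma$ when $\gamma<1/(d+3/2)$, and cannot when $\gamma>1/(d+3/2)$. For a diffusion with spectral gap $\lambda$, the critical step is only $\log(n)/(2\lambda)$.
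\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a stationary process with values in $I=(l,+\infty)$, $l\geq-\infty$, that solves
\begin{equation}\label{eq:model}
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad t\geq0,
\end{equation}
for a Brownian motion $W$ and unknown functions $b$ and $\sigma$. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$. As $\Delta$ grows, these observations approach an independent sample from the invariant density, and that density does not determine $\sigma$. This paper determines how large $\Delta$ can be before $\sigma$ is lost, under polynomial and under exponential mixing. In the polynomial case it also gives the optimal accuracy at every step $\Delta\geq1$.

\subsection{Motivation and related works}

For high frequency data, least squares estimators are studied by \cite{CGR} on a compact interval and, for the drift, by \cite{CG} on non-compact supports. Our starting point is \cite{EM}, who estimates $\sigma^2$ on non-compact supports and asks which balances between drift and diffusion allow consistent estimation. The balance is measured by $d=-\lim_{|x|\to\infty}xb(x)/\sigma^2(x)$, and two regimes are treated: exponential ergodicity with unbounded $\sigma$, and polynomial ergodicity with elliptic $\sigma$. The time step there is of order $n^{-1/2}$, up to logarithms. Dependence is an obstacle, removed by coupling, and $d$ has to be large.

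Once $\Delta$ does not tend to zero, dependence is the source of all information beyond the invariant law. For fixed $\Delta$, \cite{HST} identify the coefficients from an eigenfunction of the transition operator. For reflected diffusions with $b$ of Sobolev smoothness $s$ and $\sigma$ of smoothness $s+1$, \cite{GHR} obtain the minimax rates $n^{-(s+1)/(2s+5)}$ for $\sigma^2$ and $n^{-s/(2s+5)}$ for $b$. This spectral method was extended to the real line by \cite{Reiss} and to random sampling times by \cite{CT}. \cite{Cho} gives one estimator that is optimal at both high and low frequency, and raises the question of joint asymptotics in the step and the horizon. These works rely on an isolated eigenvalue at the bottom of the nonzero spectrum. A diffusion that mixes at a polynomial rate has no spectral gap; see \cite{Ver} and \cite{CHC} for such processes.

Steps that tend to infinity were studied for compound Poisson processes by \cite{DH} and \cite{Duv}. For finite Markov chains, \cite{Azn} finds that the sample size needed to detect irreversibility is exponential in the time between observations. We know of no nonparametric result for the coefficients of an ergodic diffusion when $\Delta\to\infty$.

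\subsection{Main results}

Let $\beta_X$ be the $\beta$-mixing coefficient of $X$, and set
\begin{equation}\label{eq:N}
N:=\frac{n\,\beta_X(\Delta)}{\Delta^2}.
\end{equation}
On a neighbourhood of a compact estimation interval, we assume that $\sigma$ is non-degenerate, $b\in\CC^s$ and $\sigma^2\in\CC^{s\vee1/2}$, where $s\geq0$. The loss is the $\LL$ distance on that interval, and rates are understood in probability.
\begin{enumerate}
\item Under two-sided polynomial bounds on $\beta_X$, explicit estimators of $\sigma^2$ and $b$ attain the rates $N^{-(s+1)/(2s+5)}$ and $N^{-s/(2s+5)}$, uniformly in $\Delta\geq1$ (Theorem~\ref{thm:upper}). They depend only on the data, $\Delta$ and $s$. The polynomial rate can be arbitrarily slow, and no moment is assumed.
\item These rates cannot be improved, even if the invariant density is known and the coefficients are known outside the estimation interval (Theorem~\ref{thm:lower}). In this class, $\sigma^2$ can therefore be estimated consistently if and only if $N\to\infty$.
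\item For elliptic $\sigma$ on $\mathbb R$ and any $d>1/2$, the critical step is $n^{1/(d+3/2)+o(1)}$ (Corollary~\ref{cor:power}). With a spectral gap $\lambda$, it is $(1+o(1))\log(n)/(2\lambda)$, whether or not $\lambda$ is an eigenvalue (Theorem~\ref{thm:gap}). Slow mixing is thus an advantage under sparse sampling.
\end{enumerate}
Formula~\eqref{eq:N} can be read as follows. A fraction of order $\beta_X(\Delta)$ of the observations lies so far in the tails that the return takes a time of order $\Delta$. The probability of moving there in one step depends on the starting point, within a compact interval, by a relative amount of order $1/\Delta$. Our estimators extract this small effect.

\subsection{Outline of the paper}

Section~\ref{sec:framework} sets out the assumptions and some properties of the semigroup. The estimators are constructed in Section~\ref{sec:estimators}. Section~\ref{sec:rates} gives the upper and lower bounds, and Section~\ref{sec:critical} the critical steps. The proofs occupy Section~\ref{sec:proofs} and the appendix.

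\section{General framework and assumptions}\label{sec:framework}

\subsection{Notation and definitions}

Set $J_r=[-r,r]$. We suppose that $J_5\subset I$ and estimate on $J_1$. Any compact subinterval of $I$ is covered by finitely many intervals that an affine change of variable brings to this form.

We write $\|\cdot\|_J$ for the norm of $\LL(J,dx)$. For $r>0$, $\CC^r$ is the space of functions whose derivative of order $\lceil r\rceil-1$ is H\"older of order $r-\lceil r\rceil+1$, with the usual norm. Thus $\CC^1$ means Lipschitz. The space $\CC^0$ carries the supremum norm. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on the parameters $s,R$ introduced below, except in Section~\ref{sec:critical} and its proofs, where the model is fixed.

The invariant law and its density are both denoted by $\pi$, and its distribution function by $\Pi$. The norm and inner product of $\LL(\pi)$ are $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle$. We set
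$$a=\frac{\sigma^2\pi}{2},\qquad S(x)=\int_0^x\frac{dy}{a(y)},\qquad e_z=\one_{(z,\infty)}-(1-\Pi(z)).$$
Then $a(x)=a(0)\exp(2\int_0^xb/\sigma^2)$, $S$ is the scale function, and
\begin{equation}\label{eq:coeff}
\sigma^2=2a/\pi,\qquad b=a'/\pi.
\end{equation}
The tail beyond $z$ is $B_z=(z,\infty)$ for $z\geq0$ and $B_z=(l,z]$ for $z<0$. Its mass is $p(z)=\pi(B_z)$. Let $q_t(x,y)$ be the transition density with respect to $\pi$. The mixing coefficient is the non-increasing function
$$\beta_X(t)=\iint(1-q_t(x,y))_+\,\pi(dx)\pi(dy).$$

\subsection{Assumptions}

Fix $s\geq0$ and $R\geq2$, and let $\bar s=s\vee1/2$.

\begin{assumption}\label{ass:erg}
The functions $b$ and $\sigma$ are continuous on $I$ and $\sigma>0$. The speed measure is finite, $S(l+)=-\infty$, $S(+\infty)=+\infty$, and $X_0\sim\pi$.
\end{assumption}

\begin{assumption}\label{ass:reg}
$\|b\|_{\CC^s(J_5)}+\|\sigma^2\|_{\CC^{\bar s}(J_5)}\leq R$, and $\min(\sigma^2,\pi)\geq1/R$ on $J_5$.
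\end{assumption}

\begin{assumption}\label{ass:mix}
$\beta_X(1)\geq1/R$, and $R^{-1}r^{-R}\leq\beta_X(rt)/\beta_X(t)\leq Rr^{-1/R}$ for all $r,t\geq1$.
\end{assumption}

We denote by $\Theta(s,R)$ the set of pairs $(b,\sigma)$ that satisfy the three assumptions. Under Assumption~\ref{ass:erg}, Equation~\eqref{eq:model} has a weak solution that is unique in law and positive recurrent. Assumption~\ref{ass:reg} gives $a\asymp\pi\asymp1$ on $J_5$, together with bounds on $\|a\|_{\CC^{s+1}(J_5)}$ and $\|\pi\|_{\CC^{\bar s}(J_5)}$. With $s=0$ it covers the non-degenerate coefficients that satisfy the Osgood-type conditions of \cite{EM}.

Assumption~\ref{ass:mix} holds for some $R$ if $\beta_X$ is comparable to a regularly varying function of negative index. It can be checked on the coefficients through
$$\theta(t):=\sup\{p(z):\ z\in I,\ p(z)|S(z)|\geq t\},\qquad\sup\emptyset:=0.$$

\begin{prop}\label{prop:mix}
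Grant Assumptions~\ref{ass:erg} and \ref{ass:reg}. Let $\psi:(0,\infty)\to(0,1]$ be non-increasing, with $\psi(1)\geq1/C_0$ and $\psi(t)\leq C_0\psi(2t)$ for all $t$. Then $\beta_X\asymp\psi$ if and only if $\theta\asymp\psi$. The constants in either relation depend only on $R$, $C_0$ and those in the other relation.
\end{prop}

This is a two-sided form of the known link between weak Poincar\'e inequalities and Hardy-type criteria (\cite{RW}, \cite{BCR}).

\subsection{The transition semigroup}

We use the following classical facts (\cite{IM}, Chapter 4, and \cite{FOT}). The semigroup is $P_t=e^{-tA}$, where $Ag=-(ag')'/\pi$ is the non-negative self-adjoint operator on $\LL(\pi)$ with form $\mathcal E(g)=\int a(g')^2dx$. The form domain consists of all locally absolutely continuous $g\in\LL(\pi)$ with $\mathcal E(g)<\infty$, and smooth compactly supported functions are dense in it. The density $q_t$ is continuous, symmetric and positive, and $P_t$ preserves monotonicity. If $T_z$ is the hitting time of $z$, then
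\begin{equation}\label{eq:passage}
q_t(x,y)\geq\E_x[q_{t-T_z}(z,y);\,T_z<t],\qquad\text{with equality if }y=z.
\end{equation}

Testing $Ag$ against $\int\eta(z)e_z\,dz$, with $\eta$ smooth and compactly supported, gives
\begin{equation}\label{eq:flux}
a(x)g'(x)=\langle e_x,Ag\rangle,\qquad g\in\mathrm{Dom}(A).
\end{equation}
Define the symmetric functions
$$\Gamma_t(x,z)=\langle e_x,P_te_z\rangle,\qquad\Phi_t(x,z)=-\partial_t\Gamma_t(x,z)=a(x)\,\partial_x\P_x(X_t>z)\geq0.$$
Since $\|P_{t/2}e_x\|_\pi^2=\Gamma_t(x,x)$, the definition of $\beta_X$ and the spectral theorem give
\begin{equation}\label{eq:spec}
\Gamma_t(x,z)\leq\beta_X(t),\qquad\|A^jP_te_x\|_\pi\leq C_j\,t^{-j}\beta_X(t)^{1/2}\quad(j\geq0).
\end{equation}
The function $P_te_x$ is non-decreasing. So $\Gamma_t(x,z)$ is a concave function of $\Pi(z)$ that vanishes at $0$ and $1$. Under Assumption~\ref{ass:reg} we have $1/R\leq\Pi\leq1-1/R$ on $J_4$. Concavity and a direct computation then give, for $x,z\in I$ and $y\in J_4$,
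\begin{equation}\label{eq:harnack}
0\leq\Gamma_t(x,z)\leq R\,\Gamma_t(x,y),\qquad p(z)/R\leq\Gamma_0(0,z)\leq p(z).
\end{equation}

The next two lemmas hold under Assumptions~\ref{ass:erg} and \ref{ass:reg}.

\begin{lemma}\label{lm:reg}
For $t\geq1/4$ and $g\in\LL(\pi)$,
\begin{gather*}
\|P_tg-\pi(g)\|_{\CC^0(J_4)}\lesssim\beta_X(t)^{1/2}\|g\|_\pi,\\
\|(P_tg)'\|_{\CC^{s+1}(J_4)}+\|AP_tg\|_{\CC^{s+1}(J_4)}\lesssim t^{-1}\beta_X(t)^{1/2}\|g\|_\pi.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lm:var}
Let $\Delta\geq1$ and $\Lambda=(m\pi(J_1))^{-1}\sum_{i=0}^{m-1}\one_{J_1}(X_{i\Delta})$. For $g\in\LL(\pi)$, with $\bar g(z)=\int_{B_z}g\,d\pi$,
$$\E\Big[\Big(\frac1m\sum_{i=0}^{m-1}g(X_{i\Delta})-\Lambda\pi(g)\Big)^2\Big]\lesssim\frac1m\Big(\|g\|_\pi^2+\frac1\Delta\int_I\bar g^2\,dS\Big).$$
If $g$ vanishes outside $J_4$, the right-hand side is at most $C\|g\|_\pi^2/m$. Moreover, $\E(\Lambda-1)^2\to0$ as $m\to\infty$, uniformly over $\Theta(s,R)$ and $\Delta\geq1$.
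\end{lemma}

When $\beta_X$ is not integrable, empirical means can converge slowly. Lemma~\ref{lm:var} confines this effect to the factor $\Lambda$, which cancels in the ratios~\eqref{eq:coeff}.

\section{Estimators of the coefficients}\label{sec:estimators}

\subsection{Construction of the estimators}

By~\eqref{eq:flux}, any bounded function $f$ satisfies
\begin{equation}\label{eq:ident}
a(x)\,(P_tf)'(x)=-\partial_t\,\E[\one_{X_0>x}f(X_t)].
\end{equation}
Solving for $a$ gives a formula in the spirit of \cite{Dup}. To use it we must choose $f$, and we must differentiate in $t$ although only multiples of $\Delta$ are observed. We take for $f$ a function concentrated on the tails. The time derivative is computed by a Newton difference formula of high order at a long lag $K\Delta$. The signal is weaker at that lag, so a last step transfers the result back to lag $\Delta$.

Let $m=\lfloor n/4\rfloor$. We use the blocks $Y_i=X_{i\Delta}$, $0\leq i\leq m$, and $Z_i=X_{(2m+i)\Delta}$, $0\leq i\leq2m$. Sums over $i$ run from $0$ to $m-1$. Fix a smooth kernel $\varphi$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil+1$. Set $\varphi_h=h^{-1}\varphi(\cdot/h)$.

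\paragraph{The test function.} Let $\w\Pi$ be the empirical distribution function of $(Y_i)_{i<m}$. For $j\in\{0,1\}$, let $\w\Gamma_j(z)$ be the empirical covariance of the pairs $(\one_{Y_i>z},\one_{Y_{i+j}>0})_{i<m}$. Define
$$\w\beta=\sup_{z\in I}\Big\{\w\Gamma_1(z)-\frac12\w\Gamma_0(z)\Big\},\qquad f=\exp\Big(-\frac{1-\w\Pi}{\w\beta}\Big)-\exp\Big(-\frac{\w\Pi}{\w\beta}\Big).$$
With $\w N=n\w\beta/\Delta^2$, let $k$ be the least positive integer with $k^k\geq\w N$, and put
$$K=k^2+2,\qquad h=1/\lceil\w N^{1/(2s+5)}\rceil,\qquad H=h^{(s+1)/(s+2)}.$$
The functions to be estimated are $u=P_\Delta f$, $v=P_{K\Delta}f$, $F=au'$ and $G=av'$.

\paragraph{The regression functions and the density.} Split $J_4$ into cells of length $h$, and let $\mathcal S_h$ be the space of piecewise polynomials of degree at most $\lceil s\rceil+1$. Let $\tilde u$ and $\tilde v$ minimize
$$g\mapsto\sum_i\big(f(Z_{i+j})-g(Z_i)\big)^2\one_{J_4}(Z_i)$$
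over $\mathcal S_h$, for $j=1$ and $j=K$ respectively. On $J_3$, set $\w u=\varphi_h*\tilde u$ and $\w v=\varphi_h*\tilde v$. Let $\check\pi$ be the histogram estimator of $\pi$ on these cells, built from $(Z_i)_{i<m}$. Let $\w\pi$ be the kernel density estimator built from the same points, with kernel $\varphi$ and bandwidth $n^{-1/(2\bar s+1)}$, clipped to $[\check\pi/2,2\check\pi]$.

\paragraph{The time derivative.} Define coefficients $c_j$ and an estimator of $G$ by
$$\chi(\zeta)=\zeta^K\sum_{j=1}^k\frac{(1-\zeta)^j}{j}=\sum_{j=K}^{K+k}c_j\zeta^j,\qquad\w G(x)=\frac1{m\Delta}\sum_i\one_{Z_i>x}\sum_{j=K}^{K+k}c_jf(Z_{i+j}).$$

\paragraph{The coefficients.} We have $F=Gu'/v'$, and $F$ has smoothness $s+2$ as a function of $\Pi$. We therefore smooth in that variable and set, for $x\in J_2$,
$$\w F(x)=\int_{J_3}\frac{\w G(y)\w u'(y)}{\w v'(y)}\,\varphi_H\Big(\int_x^y\w\pi\Big)\w\pi(y)\,dy,\qquad\w a(x)=\frac{\w F(x)}{\w u'(x)}.$$
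The estimators on $J_1$ are
\begin{equation}\label{eq:estimators}
\w\sigma^2=2\w a/\w\pi,\qquad\w b=(\varphi_h*\w a)'/\w\pi.
\end{equation}
They are set to zero if some step is undefined.

\subsection{Key properties of the test function}

From now on, $\beta=\beta_X(\Delta)$ and $\kappa=\beta/\Delta$, so that $\kappa^2/N=\beta/n$.

\begin{prop}\label{prop:test}
The following hold with probability tending to one, uniformly over $\Theta(s,R)$ and $\Delta\geq1$.
\begin{itemize}
\item[(i)] As $n\beta\to\infty$: $\w\beta\asymp\beta$ and $\|f\|_\pi^2\lesssim\beta$.
\item[(ii)] As $N\to\infty$: $u'\gtrsim\kappa$ and $v'\gtrsim\kappa K^{-2R-1}$ on $J_4$.
\end{itemize}
\end{prop}

\section{Rates of convergence under polynomial mixing}\label{sec:rates}

\begin{theo}\label{thm:upper}
For every $\varepsilon>0$ there are $M$ and $N_0$, depending on $s$, $R$ and $\varepsilon$, with the following property. Let $(b,\sigma)\in\Theta(s,R)$, $\Delta\geq1$ and $N=n\beta_X(\Delta)/\Delta^2\geq N_0$. Then, with probability at least $1-\varepsilon$,
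$$\|\w\sigma^2-\sigma^2\|_{J_1}\leq MN^{-\frac{s+1}{2s+5}}\qquad\text{and}\qquad\|\w b-b\|_{J_1}\leq MN^{-\frac s{2s+5}}.$$
\end{theo}

For fixed $\Delta$ these are the rates of \cite{GHR}, here without a spectral gap and with $\sigma^2\in\CC^{\bar s}$ in place of smoothness $s+1$.

The lower bound cannot be obtained by comparison with an independent sample. Indeed, by Proposition~\ref{prop:test}(i), the strength of the dependence can be measured as soon as $n\beta\to\infty$, even if $N\to0$. We bound the Fisher information directly.

\begin{prop}\label{prop:fisher}
Let $\Psi$ be smooth and compactly supported in $(-1,1)$. Suppose that the diffusions with a common invariant density $\pi$ and with $1/a_\vartheta=1/a_0+\vartheta\Psi'$, $\vartheta\in[0,1]$, satisfy Assumptions~\ref{ass:erg} and \ref{ass:reg}. Let $q_t^\vartheta$ and $\beta_\vartheta$ be their transition densities and mixing coefficients, and let $\Delta\geq1$. Then $\vartheta\mapsto q^\vartheta_\Delta-q^0_\Delta$ is continuously differentiable in $\LL(\pi\otimes\pi)$, and
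$$\mathcal I(\vartheta):=\iint\frac{(\partial_\vartheta q_\Delta^\vartheta)^2}{q_\Delta^\vartheta}\,d\pi\,d\pi\lesssim\frac{\beta_\vartheta(\Delta/4)}{\Delta^2}\,\|\Psi\|_{J_1}^2.$$
\end{prop}

\begin{theo}\label{thm:lower}
There are $R'$ and $c>0$, depending on $s$ and $R$, with the following property. Let $(b,\sigma)\in\Theta(s,R)$, $n\geq1$ and $\Delta\geq1$. There is a finite family $(b_\omega,\sigma_\omega)_\omega$ in $\Theta(s,R')$, containing $(b,\sigma)$, such that all estimators $\tilde\sigma^2$ and $\tilde b$ satisfy
\begin{align*}
\max_\omega\P_\omega\Big(\|\tilde\sigma^2-\sigma_\omega^2\|_{J_1}\geq c\,(N\vee1)^{-\frac{s+1}{2s+5}}\Big)&\geq\frac18,\\
\max_\omega\P_\omega\Big(\|\tilde b-b_\omega\|_{J_1}\geq c\,(N\vee1)^{-\frac s{2s+5}}\Big)&\geq\frac18.
\end{align*}
The members of the family have the same invariant density, the same coefficients outside $J_1$, and mixing coefficients between $c\beta_X$ and $\beta_X/c$. The family depends on $(n,\Delta)$ only through $\lceil N^{1/(2s+5)}\rceil$.
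\end{theo}

The estimators~\eqref{eq:estimators} do not depend on $R$, so they attain these rates on $\Theta(s,R')$ too. If $N$ does not tend to infinity, the family in Theorem~\ref{thm:lower} is constant along a subsequence, and no estimator is consistent at all of its members.

\section{The critical time step}\label{sec:critical}

We first specialize to the tail condition of \cite{EM}.

\begin{coro}\label{cor:power}
Let $I=\mathbb R$, let $b$ be continuous, and let $\sigma$ be locally $1/2$-H\"older with $\sigma(x)\asymp(1+|x|)^D$, where $0\leq D<1$. Suppose that $xb(x)/\sigma^2(x)\to-d$ as $|x|\to\infty$, with $d>0$ and $d+D>1/2$, and that $X$ is stationary. Set
$$\nu=\frac{2d+2D-1}{2(1-D)},\qquad\Delta=n^\gamma,\quad\gamma\geq0.$$
\begin{itemize}
\item[(i)] If $\gamma<1/(\nu+2)$, the estimator $\w\sigma^2$ with $s=0$ is consistent in $\LL(J_1)$. If moreover $D=0$ and an upper bound on $\sigma^2$ is known, it extends to an estimator on $\mathbb R$ with $\E\|\w\sigma^2-\sigma^2\|_\pi^2\to0$.
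\item[(ii)] If $\gamma>1/(\nu+2)$, there is a second diffusion satisfying the same conditions, with the same invariant density and the same coefficients outside $J_1$, such that no estimator of $\sigma^2$ is consistent in $\LL(J_1)$ at both.
\end{itemize}
\end{coro}

For $D=0$ we have $\nu+2=d+3/2$. For example, Models 2 and 4 in the numerical study of \cite{EM} have $d=9/2$, and their critical exponent is $1/6$.

We turn to exponential mixing. Let $\lambda=\inf\{\mathcal E(g):\pi(g)=0,\ \|g\|_\pi=1\}$ be the spectral gap. If $\beta_X$ decays exponentially, then $\lambda>0$, by~\eqref{eq:spec} and because the $e_z$ span a dense subspace of the centered functions. Compute $\w u$ and $\check\pi$ as in Section~\ref{sec:estimators}, but with $s=0$, $f=\one_{(0,\infty)}$ and $h=1/\lceil\log n\rceil$, and set
$$\bar\sigma^2(x)=\frac{2\,\w\Gamma_1(x)\log(1/\w\Gamma_1(0))}{\Delta\,\w u'(x)\,\check\pi(x)}.$$

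\begin{theo}\label{thm:gap}
Grant Assumptions~\ref{ass:erg} and \ref{ass:reg} with $s=0$. Suppose that $\lambda>0$ and $\Delta=\Delta_n\to\infty$.
\begin{itemize}
\item[(i)] If $\limsup\Delta_n/\log n<1/(2\lambda)$, then $\|\bar\sigma^2-\sigma^2\|_{J_1}\to0$ in probability.
\item[(ii)] If $\liminf\Delta_n/\log n>1/(2\lambda)$, the total variation distance between the law of the sample and $\pi^{\otimes(n+1)}$ tends to zero. No estimator of $\sigma^2$ is then consistent at both $(b,\sigma)$ and $(2b,\sqrt2\sigma)$.
\end{itemize}
\end{theo}

The estimator $\bar\sigma^2$ is the spectral formula of \cite{HST}, with $P_\Delta e_0$ in place of an eigenfunction that need not exist. Our results do not determine the critical step for other mixing rates, such as stretched exponential or logarithmic ones.

\section{Proofs}\label{sec:proofs}

Assumptions~\ref{ass:erg} and \ref{ass:reg} hold throughout. We start with an inequality that is used several times. Let $T$ and $T'$ be independent, distributed as $T_z$ under $\P_x$ and $\P_y$ respectively. Apply~\eqref{eq:passage} twice, using symmetry and $q_r(z,z)=\|q_{r/2}(z,\cdot)\|_\pi^2\geq1$. This gives
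\begin{equation}\label{eq:hit}
q_t(x,y)\geq\P(T+T'<t)\qquad\text{for all }x,y,z\in I.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:mix}}

\begin{proof}
We have $\int\Phi_r(z,0)\,dS(z)=\int\partial_z\P_z(X_r>0)\,dz\leq1$. Hence the non-negative function $(\Gamma_0-\Gamma_t)(0,\cdot)$ has $dS$-integral at most $t$. Suppose that $p(z)|S(z)|\geq4Rt$. Then this function is at most $p(z)/(4R)$ at some $y$ strictly between $0$ and $z$. By~\eqref{eq:harnack},
\begin{equation}\label{eq:persist}
p(y)\geq p(z)\qquad\text{and}\qquad\Gamma_t(0,y)\geq\tfrac34\Gamma_0(0,y).
\end{equation}
Together with~\eqref{eq:spec}, this gives
\begin{equation}\label{eq:mixlow}
\theta(4Rt)\leq2R\beta_X(t).
\end{equation}

Next let $U(t)=\P(T_0>t)$ and $w_t(x)=\P_x(T_0>t)$. By~\eqref{eq:hit}, $\beta_X(2t)\leq2U(t)$. The semigroup killed at $0$ is symmetric, so $U(2t)=\|w_t\|_\pi^2$ and $U'(2t)=-\mathcal E(w_t)$. The Hardy inequality of \cite{Muc} states that, for a measure $\mu$ on $I$ and a function with $w(0)=0$,
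$$\int w^2d\mu\leq4\sup_z\{\mu(B_z)|S(z)|\}\,\mathcal E(w).$$
Take for $\mu$ the restriction of $\pi$ to $\{p>\theta(\tau)\}$. The supremum is then at most $\tau$, and the remaining mass is at most $2\theta(\tau)$. Thus $U\leq-4\tau U'+2\theta(\tau)$. Integrating over $[t,2t]$ with $\tau=t/M$, we get
\begin{equation}\label{eq:mixup}
\tfrac12\beta_X(4t)\leq U(2t)\leq2\theta(t/M)+e^{-M/4}U(t),\qquad t,M>0.
\end{equation}

Either of the two relations implies $\theta\lesssim\psi$, by~\eqref{eq:mixlow}. Choose $M$ with $C_0e^{-M/4}\leq1/2$. By~\eqref{eq:mixup}, the ratio $\varrho=U/\psi$ satisfies $\varrho(2t)\leq C+\varrho(t)/2$. Since $\varrho\leq C_0$ on $(0,1]$, we obtain $U\lesssim\psi$ and $\beta_X\lesssim\psi$. If $\theta\asymp\psi$, then $\beta_X\gtrsim\psi$ by~\eqref{eq:mixlow}. If $\beta_X\asymp\psi$, then~\eqref{eq:mixup} gives $c\psi(t)\leq2\theta(t/M)+Ce^{-M/4}\psi(t)$ for every $M$, and a large $M$ yields $\theta\gtrsim\psi$.
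\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

Under Assumption~\ref{ass:mix}, Proposition~\ref{prop:mix} gives $\theta\asymp\beta_X$. By~\eqref{eq:persist}, for each $t\geq1$ there is a point $y_t$ with
\begin{equation}\label{eq:yt}
p(y_t)\gtrsim\beta_X(t),\qquad\Gamma_t(0,y_t)\geq\tfrac34\Gamma_0(0,y_t).
\end{equation}
The first lemma locates the part of the tails that carries the signal.

\begin{lemma}\label{lm:interval}
Let $(b,\sigma)\in\Theta(s,R)$, $t\geq1$ and $x\in J_4$. There is an interval $B$, lying on one side of $0$, such that
$$\pi(B)\asymp\sup_Bp\asymp\beta_X(t)\qquad\text{and}\qquad\inf_{z\in B}\Phi_t(x,z)\gtrsim\beta_X(t)/t.$$
\end{lemma}

\begin{proof}
By~\eqref{eq:harnack} and \eqref{eq:yt}, $\Gamma_t(x,x)\geq R^{-2}\Gamma_t(0,y_t)\gtrsim\beta_X(t)$. Since $r\mapsto\Phi_r(x,x)$ is non-increasing,
$$Mt\,\Phi_t(x,x)\geq\Gamma_t(x,x)-\Gamma_{Mt}(x,x)\geq(c-RM^{-1/R})\beta_X(t),\qquad M\geq1.$$
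A large $M$ gives $\Phi_t(x,x)\gtrsim\beta_X(t)/t$ for all $t\geq1$.

The function $g=P_te_x$ is centered and non-decreasing, so $g=\int e_z\,dg(z)$, with $\int dg\leq1$. Therefore
$$\int\Phi_t(x,z)\,dg(z)=\Phi_{2t}(x,x)\gtrsim\frac{\beta_X(t)}t,\qquad\int p\,dg\leq R\int\Gamma_0(0,z)\,dg(z)=R\,\Gamma_t(0,x)\leq R\beta_X(t).$$
Hence some $z$ satisfies $\Phi_t(x,z)\gtrsim(\beta_X(t)+p(z))/t$. On the other hand, $\Phi_t(x,z)=\langle AP_te_x,e_z\rangle$, and~\eqref{eq:spec} gives
$$\Phi_t(x,z)\lesssim\frac{\sqrt{\beta_X(t)p(z)}}t,\qquad|\Phi_t(x,z)-\Phi_t(x,z')|\lesssim\frac{\sqrt{\beta_X(t)|\Pi(z)-\Pi(z')|}}t.$$
The first bound forces $p(z)\asymp\beta_X(t)$. By the second, we can take the interval $B\subset B_z$ with endpoint $z$ and mass $c\beta_X(t)$, for a small constant $c$.
\end{proof}

\begin{lemma}\label{lm:lln}
Let $L=\exp\sqrt{\log(n\beta)}$, and let $O$ be $I$ or $(0,\infty)$. As $n\beta\to\infty$, uniformly over $\Theta(s,R)$ and $\Delta\geq1$,
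$$\sup_{z\in I}\frac{\big|m^{-1}\sum_i\one_{B_z}(Y_i)\one_O(Y_{i+1})-\P(Y_0\in B_z,Y_1\in O)\big|}{p(z)+\beta/L}=\oP(1).$$
\end{lemma}

\begin{proof}
Let $E=\{p\leq\beta/L^2\}$. Its empirical mass has mean at most $2\beta/L^2$, so it is $\oP(\beta/L)$. We may thus replace $B_z$ by $B_z\setminus E$. Since $\theta\lesssim\beta_X$, Assumption~\ref{ass:mix} gives $\theta(\tau)\leq\beta/L^2$ for $\tau=C\Delta L^{2R}$. Consequently $p|S|\leq\tau$ outside $E$.

Put $g=\one_{B_z\setminus E}\,P_\Delta\one_O$. The empirical mean equals $m^{-1}\sum_ig(Y_i)$ plus a martingale term of variance at most $p(z)/m$. We have $\|g\|_\pi^2\leq p(z)$ and $0\leq\bar g\leq\min(p(z),\tau/|S|)$, so $\int\bar g^2dS\leq4\tau p(z)$. By Lemma~\ref{lm:var}, the mean square distance from the empirical mean to $\Lambda\pi(g)$ is at most $CL^{2R}p(z)/m$.

Fix $\delta>0$. On each side of $0$, take a grid $(z_j)$ that starts at $0$ and along which $p$ decreases by the factor $1+\delta$. By Chebyshev's inequality, the probability that this distance exceeds $\delta(p(z_j)+\beta/L)$ for some $j$ is at most
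$$\frac{CL^{2R}}{\delta^2m}\sum_j\frac{p(z_j)}{(p(z_j)+\beta/L)^2}\leq\frac{C_\delta L^{2R+1}}{m\beta}\longrightarrow0.$$
Now $\Lambda\to1$ in probability, and monotonicity in $z$ extends the bound between grid points at a cost $C\delta(p(z)+\beta/L)$. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Lemma~\ref{lm:lln} gives $\w\Gamma_j(z)=\Gamma_{j\Delta}(z,0)+\oP(1)(p(z)+\beta)$, uniformly in $z$. By~\eqref{eq:spec} and \eqref{eq:harnack},
$$\w\Gamma_1(z)-\tfrac12\w\Gamma_0(z)\leq\beta-\frac{p(z)}{2R}+\oP(1)(p(z)+\beta).$$
By~\eqref{eq:yt}, the same quantity at $y_\Delta$ is at least $(1/(4R)-\oP(1))p(y_\Delta)$. Thus $\w\beta\asymp\beta$ with probability tending to one. Lemma~\ref{lm:lln} also gives
$$cp-\beta\leq\min(\w\Pi,1-\w\Pi)\leq2p+\beta.$$
The lower bound yields $|f|\leq Ce^{-cp/\beta}$, whence $\|f\|_\pi^2\lesssim\beta$. This proves (i).

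For (ii), let $t\in\{\Delta,K\Delta\}$ and $x\in J_4$, and take $B$ from Lemma~\ref{lm:interval}. Since $K\lesssim\log^2N$ and $N\leq n\beta$, we have $L\beta_X(t)/\beta\geq LK^{-R}/R\to\infty$. By Lemma~\ref{lm:lln}, all these intervals $B$ simultaneously contain at least $m\pi(B)/2$ of the $Y_i$. As $p\lesssim\beta$ on $B$, the non-decreasing function $f$ jumps by at least $c/(m\beta)$ at each of these points. Since $\Phi_t\geq0$,
$$a(x)(P_tf)'(x)=\int\Phi_t(x,z)\,df(z)\gtrsim\frac{\beta_X(t)}t\cdot\frac{\beta_X(t)}\beta.$$
Assumption~\ref{ass:mix} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
It suffices to prove the two bounds in the $\OP$ sense along an arbitrary sequence of models in $\Theta(s,R)$, sample sizes and steps with $N\to\infty$. The joint law of the two blocks is within total variation $\beta_X(m\Delta)\to0$ of the product of their laws. We may therefore take them independent, and condition on a first block for which the conclusions of Proposition~\ref{prop:test} hold. Then $f,h,H,k,K$ are deterministic, and $Nh^{2s+5}\asymp1$.

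We write $\ell$ for any factor of size $N^{o(1)}$. Since $k\lesssim\log N/\log\log N$, both $K$ and $2^k$ are such factors. By Proposition~\ref{prop:test} and Lemma~\ref{lm:reg}, on $J_4$,
\begin{equation}\label{eq:sizes}
u'\gtrsim\kappa,\qquad v'\geq\kappa/\ell,\qquad\|u'\|_{\CC^{s+1}}+\|v'\|_{\CC^{s+1}}+\|Au\|_{\CC^{s+1}}\lesssim\kappa.
\end{equation}
Below, $\Lambda$ is the factor of Lemma~\ref{lm:var} for the second block. Events of vanishing probability are discarded as they arise.

\paragraph{The regression functions.} Let $(\phi_j)$ be the orthonormal basis of $\mathcal S_h$ made of Legendre polynomials rescaled to the cells. The empirical Gram matrix has $\mathcal O(1/h)$ nonzero entries. By Lemma~\ref{lm:var}, each is at mean square distance $\mathcal O(1/(mh))$ from $\Lambda\pi(\phi_j\phi_{j'})$. Since $mh^2\to\infty$, its eigenvalues lie in a fixed interval $[c,C]$, and $\check\pi-\pi=\oP(1)$ uniformly on $J_4$.

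By~\eqref{eq:sizes}, $v$ is within $C\kappa h^{s+2}$ of $\mathcal S_h$ in the supremum norm. With $\xi_i=f(Z_{i+K})-v(Z_i)$, the normal equations give
$$\|\tilde v-v\|_{J_4}^2\lesssim\kappa^2h^{2s+4}+\sum_j\Big(\frac1m\sum_i\phi_j(Z_i)\xi_i\Big)^2.$$
The variables $\phi_j(Z_i)\xi_i$ are orthogonal when the indices $i$ differ by at least $K$. Also $\sum_j\phi_j^2\lesssim1/h$ and $\E\xi_i^2\lesssim\beta$. So the last sum has mean at most $CK\beta/(mh)\asymp K\kappa^2h^{2s+4}$. The same holds for $u$, with $1$ in place of $K$.

Set $\delta_u=\w u-u$ and $\delta_v=\w v-v$. Convolution with $\varphi_h$ gives, for $j=0,1,2$,
\begin{equation}\label{eq:regerr}
\|\delta_u^{(j)}\|_{J_3}=\OP(\kappa h^{s+2-j}),\qquad\|\delta_v^{(j)}\|_{J_3}=\OP(\ell\kappa h^{s+2-j}).
\end{equation}
The inequality
\begin{equation}\label{eq:sobolev}
\sup_Jg^2\lesssim\|g\|_J(\|g\|_J+\|g'\|_J)
\end{equation}
shows that $\delta_u'$ and $\delta_v'$ are $\OP(\ell\kappa h^{1/2})$ uniformly on $J_3$. In particular $\w u'\asymp u'$ and $\w v'\asymp v'$.

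\paragraph{The density.} Lemma~\ref{lm:var} and the usual bias bound give
\begin{equation}\label{eq:denserr}
\|\w\pi-\Lambda\pi\|_{J_3}=\OP(n^{-\bar s/(2\bar s+1)})=\OP(h^{s+1}),
\end{equation}
because $N\leq n$ and $\bar s/(2\bar s+1)\geq(s+1)/(2s+5)$. Clipping does not increase the error, as $\Lambda\pi\in[\check\pi/2,2\check\pi]$, and it ensures that $\w\pi\asymp1$.

\paragraph{The time derivative.} For $\zeta\in(0,1]$,
$$0\leq\zeta^K\log(1/\zeta)-\chi(\zeta)\leq\zeta^{K-1}(1-\zeta)^{k+1}\leq k^{-k}\zeta.$$
Moreover $\chi(1)=0$ and $\sum|c_j|\leq2^{k+1}$. Let $g=\Delta^{-1}\chi(P_\Delta)f$, which is centered, and let $G_*(x)=\langle e_x,g\rangle$. Since $G(x)=\langle e_x,AP_{K\Delta}f\rangle$, the spectral theorem gives
$$|G_*(x)-G(x)|\leq\Delta^{-1}k^{-k}\|P_\Delta e_x\|_\pi\|f\|_\pi\lesssim\kappa/N.$$
We can write $g=Ag_*$, where $g_*$ is the image of $f$ under a spectral multiplier bounded by $\mu\mapsto e^{-K\Delta\mu}$. Hence $\|g\|_\pi^2\lesssim\beta/\Delta^2$. By~\eqref{eq:flux}, $G_*=ag_*'$, so that $\int G_*^2\,dS=\mathcal E(g_*)\lesssim\beta/\Delta$.

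For $x\in J_3$, let $g_x=g\one_{(x,\infty)}$. The function $\bar g_x$ equals $G_*$ to the right of $J_3$, vanishes to its left, and is bounded by $\|g\|_\pi$. Lemma~\ref{lm:var} yields
$$\E\Big[\Big(\frac1m\sum_ig_x(Z_i)-\Lambda G_*(x)\Big)^2\Big]\lesssim\frac\beta{m\Delta^2}.$$
The difference $\w G(x)-m^{-1}\sum_ig_x(Z_i)$ is an average of terms that are orthogonal at lags of at least $K+k$. Each has second moment at most $C4^k\beta/\Delta^2$. Since $\beta/(m\Delta^2)\lesssim\kappa^2/N$, we conclude that
\begin{equation}\label{eq:fluxerr}
\|\w G-\Lambda G\|_{J_3}=\OP(\ell\kappa N^{-1/2})=\OP(\ell\kappa h^{s+5/2}).
\end{equation}

\paragraph{Return to lag $\Delta$.} Let $\eta=a\delta_u'-(au'/v')\delta_v'$. A direct computation gives
$$\frac{\w G\w u'}{\w v'}=\Lambda(F+\eta)+\varrho,\qquad\varrho=(\w G-\Lambda G)\frac{\w u'}{\w v'}-\Lambda\eta\frac{\delta_v'}{\w v'}.$$
By~\eqref{eq:sizes}, \eqref{eq:regerr} and \eqref{eq:fluxerr}, $\|\varrho\|_{J_3}=\OP(\ell\kappa h^{s+3/2})$ and $\sup_{J_3}|F+\eta|\lesssim\kappa$.

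Let $\w{\mathcal T}$ be the integral operator with kernel $\varphi_H(\int_x^y\w\pi)\w\pi(y)$, and let $\mathcal T$ be the same operator with $\Lambda\pi$ in place of $\w\pi$. Then
\begin{equation}\label{eq:four}
\w F-\Lambda F=\w{\mathcal T}\varrho+\Lambda(\w{\mathcal T}-\mathcal T)(F+\eta)+\Lambda(\mathcal TF-F)+\Lambda\mathcal T\eta.
\end{equation}
We bound the four terms in $\LL(J_2)$.

Both kernels are at most $CH^{-1}\one_{|x-y|\leq CH}$ in absolute value. So both operators are bounded from $\LL(J_3)$ to $\LL(J_2)$, and the first term is $\oP(\kappa h^{s+1})$.

Since $|\varphi_H'|\lesssim H^{-2}$, the second term is bounded at $x$ by $C\kappa H^{-1}\int_{|y-x|\leq CH}|\w\pi-\Lambda\pi|\,dy$. By~\eqref{eq:denserr}, its norm is $\OP(\kappa h^{s+1})$.

For the third term, $\mathcal TF(x)=\int(F\circ\Pi^{-1})(\Pi(x)+Hr/\Lambda)\varphi(r)\,dr$. The derivative of $F\circ\Pi^{-1}$ is $-(Au)\circ\Pi^{-1}$, whose $\CC^{s+1}$ norm is $\mathcal O(\kappa)$. So this term is $\mathcal O(\kappa H^{s+2})=\mathcal O(\kappa h^{s+1})$.

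For the last term, set $\pi_h=\varphi_h*\pi$. As $\pi\in\CC^{1/2}$, we have $|\pi-\pi_h|\lesssim h^{1/2}$ and $|\pi_h'|\lesssim h^{-1/2}$. Split the factor $\pi(y)$ of the kernel into $\pi_h+(\pi-\pi_h)$, and integrate by parts in the first piece. The functions $a$ and $au'/v'$ have Lipschitz norm at most $\ell$. Hence
\begin{align*}
\|\mathcal T\eta\|_{J_2}&\leq\ell\,(H^{-1}+h^{-1/2})(\|\delta_u\|_{J_3}+\|\delta_v\|_{J_3})+\ell h^{1/2}(\|\delta_u'\|_{J_3}+\|\delta_v'\|_{J_3})\\
&=\OP\big(\ell\kappa h^{s+1}(h^{1/(s+2)}+h^{1/2})\big)=\oP(\kappa h^{s+1}).
\end{align*}

Thus~\eqref{eq:four} is $\OP(\kappa h^{s+1})$. Since $\w a-\Lambda a=(\w F-\Lambda F-\Lambda a\delta_u')/\w u'$, we obtain $\|\w a-\Lambda a\|_{J_2}=\OP(h^{s+1})$. As $a\in\CC^{s+1}$, it follows that $\|(\varphi_h*\w a)'-\Lambda a'\|_{J_1}=\OP(h^s)$. Finally,
$$\w\sigma^2-\sigma^2=\frac{2(\w a-\Lambda a)-\sigma^2(\w\pi-\Lambda\pi)}{\w\pi},\qquad\w b-b=\frac{(\varphi_h*\w a)'-\Lambda a'-b(\w\pi-\Lambda\pi)}{\w\pi},$$
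and~\eqref{eq:denserr} ends the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fisher}}

The main difficulty is that $q_\Delta$ need not be bounded below. Where it is small, we write its derivative in $\vartheta$ as the second time derivative of a function dominated by $q_\Delta$, and interpolate. The idea is related to the inequality of \cite{Gla} for non-negative functions.

\begin{proof}
In this proof $\|\cdot\|$ is the norm of $\LL(\pi\otimes\pi)$.

\paragraph{The derivative.} The forms have a common domain, and $a_\vartheta-a_{\vartheta'}=(\vartheta'-\vartheta)a_\vartheta a_{\vartheta'}\Psi'$. Differentiating $\langle P_r^{\vartheta'}g_1,P^\vartheta_{t-r}g_2\rangle$ in $r$ and using~\eqref{eq:flux}, we get
$$q_t^{\vartheta'}-q_t^\vartheta=(\vartheta'-\vartheta)\int_0^t\!\!\int\Psi'(z)\,(A^{\vartheta'}P_r^{\vartheta'}e_z)\otimes(A^\vartheta P^\vartheta_{t-r}e_z)\,dz\,dr.$$
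This integral converges in $\LL(\pi\otimes\pi)$. Indeed, \eqref{eq:sobolev} applied to $a(P_rg)'$ gives $\|AP_re_z\|_\pi\lesssim(r\wedge1)^{-3/4}$ for $z\in J_1$. The resolvents are norm continuous in $\vartheta$, hence so are the operators $A^\vartheta P_r^\vartheta$. Dominated convergence proves the differentiability.

We now fix $\vartheta$, drop it from the notation, and set $\bar\beta=\beta_\vartheta(\Delta/4)$. The derivative is
$$\dot q_t=\int_0^t(AP_r\otimes AP_{t-r})Q\,dr,\qquad Q=\int\Psi'(z)\,e_z\otimes e_z\,dz.$$

\paragraph{An $\LL$ bound.} We claim that, for $j\leq3$ and $t\in[\Delta/2,\Delta]$,
\begin{equation}\label{eq:HS}
\|\partial_t^j\dot q_t\|\lesssim\Delta^{-j-1}\bar\beta^{1/2}\|\Psi\|_{J_1}.
\end{equation}
The function $\dot q_t$ is the image of $Q$ under the joint spectral multiplier
$$\mathfrak m_t(\mu_1,\mu_2)=\mu_1\mu_2\,t\int_0^1e^{-t(r\mu_1+(1-r)\mu_2)}dr.$$
Let $\mu=\mu_1\wedge\mu_2$. Writing $\mu_1\vee\mu_2=\mu+|\mu_1-\mu_2|$ gives $\mathfrak m_t\leq\mu(1+\mu t)e^{-\mu t}$. For complex $\zeta$ with $|\zeta-t|\leq t/4$, we then have $|\mathfrak m_\zeta|\leq2\mathfrak m_{\mathrm{Re}\,\zeta}\lesssim\mu e^{-\mu t/2}$. By Cauchy's estimates,
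$$|\partial_t^j\mathfrak m_t|\leq C_jt^{-j}(\mu_1e^{-\mu_1t/2}+\mu_2e^{-\mu_2t/2}).$$
As $Q$ is symmetric, $\|\partial_t^j\dot q_t\|\lesssim t^{-j}\|(\mathrm{Id}\otimes AP_{t/2})Q\|$.

Fix the first variable $x$, and pair the second with a function $g$ of unit norm in $\LL(\pi)$. By~\eqref{eq:flux}, the result is
$$\int\Psi'(z)\,e_z(x)\,a(z)(P_{t/2}g)'(z)\,dz.$$
The map $z\mapsto e_z(x)$ has a unit jump at $x$, and derivative $\pi(z)$ elsewhere. Integration by parts and Lemma~\ref{lm:reg} bound the integral by $C\Delta^{-1}\bar\beta^{1/2}(|\Psi(x)|+\|\Psi\|_{J_1})$. Taking the supremum over $g$, and then the $\LL(\pi)$ norm in $x$, proves~\eqref{eq:HS}.

\paragraph{A pointwise bound.} Let $V_r(z,x)=e_z(x)-P_re_z(x)=\one_{x>z}-\P_x(X_r>z)$. This is the primitive in $r$ of $AP_re_z$ that vanishes at $0$. Hence
$$\Xi_t(x,y):=\int_0^t\!\!\int\Psi'(z)V_r(z,x)V_{t-r}(z,y)\,dz\,dr$$
satisfies $\partial_t^2\Xi_t=\dot q_t$. Set $\varpi(x,y)=\|\Psi\|_{J_1}+|\Psi(x)|+|\Psi(y)|$. We claim that
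\begin{equation}\label{eq:pointwise}
|\Xi_t(x,y)|\lesssim\Delta\,\varpi(x,y)\,q_\Delta(x,y),\qquad t\leq\Delta,\ x\neq y.
\end{equation}
We have $|V_r(z,x)|\leq\P_x(T_z<r)$. As a function of $z$, $V_r(z,x)$ has a unit jump at $x$, and derivative $q_r(x,z)\pi(z)$ elsewhere. After integration by parts in $z$, $|\Xi_t(x,y)|$ is at most
$$|\Psi(x)|\int_0^t\P_y(T_x<t-r)\,dr+\int|\Psi(z)|\int_0^tq_r(x,z)\P_y(T_z<t-r)\,dr\,\pi(dz),$$
plus the same expression with $x$ and $y$ exchanged. By~\eqref{eq:hit} with $z=x$, the first term is at most $\Delta|\Psi(x)|q_\Delta(x,y)$. By the equality in~\eqref{eq:passage} and by~\eqref{eq:hit}, the inner integral of the second term is
$$\E\Big[\one_{T+T'<t}\int_0^{t-T-T'}q_r(z,z)\,dr\Big]\leq q_\Delta(x,y)\int_0^\Delta q_r(z,z)\,dr.$$
The function $r\mapsto q_r(z,z)$ is non-increasing. So, for $z\in J_1$,
$$\int_0^\Delta q_r(z,z)\,dr\leq e\Delta\int_0^\infty e^{-r}q_r(z,z)\,dr=e\Delta\sup_{g\neq0}\frac{g(z)^2}{\|g\|_\pi^2+\mathcal E(g)}\lesssim\Delta,$$
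by~\eqref{eq:sobolev}. This proves~\eqref{eq:pointwise}.

\paragraph{Interpolation.} The map $t\mapsto\Xi_t$ is smooth on $[\Delta/2,\Delta]$ with values in $\LL(\pi\otimes\pi)$. So $t\mapsto\Xi_t(x,y)$ is smooth for almost every $(x,y)$. Let $\mathcal M=\sup_{\Delta/2\leq t\leq\Delta}|\partial_t^2\dot q_t|$. By~\eqref{eq:HS} with $j=2,3$,
$$\|\mathcal M\|\lesssim\Delta^{-3}\bar\beta^{1/2}\|\Psi\|_{J_1}.$$
On an interval of length $\Delta/2$, the Landau--Kolmogorov inequality reads
$$\|g''\|_\infty^2\lesssim\|g\|_\infty\|g^{(4)}\|_\infty+\Delta^{-4}\|g\|_\infty^2.$$
Applied to $t\mapsto\Xi_t(x,y)$ and combined with~\eqref{eq:pointwise}, it gives
$$\dot q_\Delta^2/q_\Delta\lesssim\Delta\varpi\mathcal M+\Delta^{-2}\varpi^2q_\Delta\qquad\text{almost everywhere}.$$
We use this on $\mathcal B=\{q_\Delta<1/2\}$. This symmetric set has $\pi\otimes\pi$-measure at most $2\bar\beta$. Its section at $x\in J_1$ has measure at most $4\|q_\Delta(x,\cdot)-1\|_\pi^2\lesssim\bar\beta$, by Lemma~\ref{lm:reg}. Therefore $\|\varpi\one_{\mathcal B}\|^2\lesssim\bar\beta\|\Psi\|_{J_1}^2$, and
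$$\mathcal I(\vartheta)\lesssim\|\dot q_\Delta\|^2+\Delta\|\varpi\one_{\mathcal B}\|\,\|\mathcal M\|+\Delta^{-2}\|\varpi\one_{\mathcal B}\|^2\lesssim\Delta^{-2}\bar\beta\|\Psi\|_{J_1}^2.$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $M=\lceil N^{1/(2s+5)}\rceil$ and $h=1/M$. Fix a nonzero smooth function $\Psi_0$ with compact support in $(0,1)$. For a small constant $\delta>0$ and $\omega\in[0,1]^M$, define
$$\Psi_j(x)=\delta h^{s+2}\Psi_0(x/h-j+1),\qquad\frac1{a_\omega}=\frac1a+\sum_{j=1}^M\omega_j\Psi_j',\qquad\sigma_\omega^2=\frac{2a_\omega}\pi,\qquad b_\omega=\frac{a_\omega'}\pi.$$
The perturbation of $1/a$ has $\CC^{s+1}$ norm at most $C\delta$. For small $\delta$ we thus have $a/2\leq a_\omega\leq2a$, and Assumptions~\ref{ass:erg} and \ref{ass:reg} hold with a larger $R$. The invariant density is still $\pi$, so $\theta(2t)\leq\theta_\omega(t)\leq\theta(t/2)$. Proposition~\ref{prop:mix}, used in both directions with $\psi=\beta_X$, gives $\beta_\omega\asymp\beta_X$. Hence all these models belong to some $\Theta(s,R')$.

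Our family is indexed by $\{0,1\}^M$. Consider an edge of this cube, parametrized by $\omega_j=\vartheta\in[0,1]$. The likelihood with respect to $\pi^{\otimes(n+1)}$ is $\prod_{i<n}q_\Delta^\vartheta(x_i,x_{i+1})$. By Proposition~\ref{prop:fisher}, it has a version that is absolutely continuous in $\vartheta$. Since $\int\dot q_\Delta(x,y)\pi(dy)=0$, the score is a sum of martingale differences, with variance $n\mathcal I(\vartheta)$. The total variation distance between the two ends of the edge is therefore at most
$$\frac12\int_0^1\sqrt{n\mathcal I(\vartheta)}\,d\vartheta\leq C\sqrt N\,\|\Psi_j\|_{J_1}\leq C\delta\sqrt{Nh^{2s+5}}\leq\frac12,$$
for $\delta$ small. By Assouad's lemma (\cite{Tsy}, Theorem 2.12), any estimator of $\omega$ has expected Hamming error at least $M/4$ under some $\omega$. It then makes at least $M/8$ errors with probability at least $1/8$.

On the cell $((j-1)h,jh)$, the coefficients depend only on $\omega_j$. There, the squared $\LL$ distance between the two versions of $a_\omega$ is at least $ch^{2s+3}$, and the same holds for $\sigma_\omega^2$. The two versions of $a_\omega$ agree at the ends of the cell. By Poincar\'e's inequality, the squared distance between the two versions of $b_\omega$ is at least $ch^{2s+1}$. Given $\tilde\sigma^2$ or $\tilde b$, estimate $\omega_j$ by choosing the closer version on each cell. Then $M/8$ errors force a squared loss of at least $ch^{2s+2}$ for $\sigma^2$, and at least $ch^{2s}$ for $b$. Since $h\geq\frac12(N\vee1)^{-1/(2s+5)}$, the theorem follows.
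\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
(i) Let $\rho_t=\Gamma_t(0,0)$, the Laplace transform of the spectral measure of $e_0$. By~\eqref{eq:harnack}, $\Gamma_t(z,z)\leq R^2\rho_t$ for every $z$. So no $e_z$ has spectral mass below the bottom of the support of that measure. The $e_z$ span a dense subspace of the centered functions, so this bottom is $\lambda$. Laplace's method then gives, as $t\to\infty$,
$$t^{-1}\log\rho_t\to-\lambda,\qquad\|(A-\lambda)^jP_{t/2}e_0\|_\pi^2=o(\rho_t)\quad(j\geq1).$$
Let $u=P_\Delta\one_{(0,\infty)}$. By~\eqref{eq:flux}, \eqref{eq:harnack} and the Cauchy--Schwarz inequality, uniformly in $x\in J_4$,
\begin{equation}\label{eq:ratio}
a(x)u'(x)=\lambda\Gamma_\Delta(x,0)+o(\rho_\Delta),\qquad\Gamma_\Delta(x,0)\asymp\rho_\Delta.
\end{equation}
Likewise $|\langle e_x,A^jP_\Delta e_0\rangle|\leq C_j\rho_\Delta$. With this bound in place of~\eqref{eq:spec}, the proof of Lemma~\ref{lm:reg} gives $\|u'\|_{\CC^1(J_4)}\lesssim\rho_\Delta$.

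By assumption, $\rho_\Delta\geq n^{-1/2+\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Because of the gap, the empirical mean of a function of two consecutive observations has variance at most $C/n$ times the second moment of that function. Hence $\w\Gamma_1-\Gamma_\Delta(\cdot,0)=\oP(\rho_\Delta)$, both in $\LL(J_1)$ and at $0$. In particular $\Delta^{-1}\log(1/\w\Gamma_1(0))\to\lambda$ in probability.

The least squares argument in the proof of Theorem~\ref{thm:upper} applies with $\Lambda=1$. It gives $\check\pi-\pi=\oP(1)$ uniformly, and $\|\tilde u-u\|_{J_4}=\OP(\rho_\Delta h^2+(nh)^{-1/2})$. Therefore
$$\sup_{J_1}|\w u'-u'|\lesssim h^{-3/2}\|\tilde u-u\|_{J_4}+\rho_\Delta h=\oP(\rho_\Delta).$$
Equations~\eqref{eq:ratio} and \eqref{eq:coeff} now prove (i).

(ii) For $z>0$, apply the Poincar\'e inequality to $\min(S_+/S(z),1)$. Its variance is at least $p(z)/R$ and its energy is $1/S(z)$. With the symmetric argument for $z<0$, we get $p|S|\leq R/\lambda$.

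By~\eqref{eq:sobolev}, $g(x)^2\lesssim(1+|S(x)|)(\|g\|_\pi^2+\mathcal E(g))$ for all $x\in I$. Take $g=P_\Delta g_0$, and then the supremum over centered $g_0$ of unit norm. This yields
$$\|q_\Delta(x,\cdot)-1\|_\pi^2\lesssim(1+|S(x)|)e^{-2\lambda\Delta}\lesssim e^{-2\lambda\Delta}/p(x).$$
Let $E=\{p<n^{-2}\}$. Let $\mathbb Q$ be the law of the chain started from $\pi$ that moves according to $P_\Delta$ from points of $E$, and according to $\pi$ from all other points. By coupling, $\mathbb Q$ is within total variation $n\pi(E)\leq2/n$ of $\pi^{\otimes(n+1)}$. The Kullback--Leibler divergence of the law of the sample from $\mathbb Q$ is at most
$$n\int_{E^c}\|q_\Delta(x,\cdot)-1\|_\pi^2\,\pi(dx)\lesssim n\log(n)\,e^{-2\lambda\Delta}\longrightarrow0.$$
Pinsker's inequality proves the first assertion. The model $(2b,\sqrt2\sigma)$ has the same invariant density and has gap $2\lambda$, so the same conclusion holds for it. The two laws of the sample therefore merge in total variation.
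\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lm:reg}}

\begin{proof}
We may assume that $g$ is centered and of unit norm. Let $g_j=A^jP_tg$. By~\eqref{eq:flux},
$$a(x)g_j'(x)=\langle A^{j+1}P_te_x,g\rangle,\qquad\int_{J_4}g_j\,d\pi=\langle A^jP_t(e_{-4}-e_4),g\rangle.$$
With~\eqref{eq:spec} and $t\geq1/4$, these give, on $J_4$,
$$|g_j'|\leq C_jt^{-j-1}\beta_X(t)^{1/2},\qquad|g_j|\leq C_jt^{-j}\beta_X(t)^{1/2}.$$
The case $j=0$ is the first claim. Next, $(ag_j')'=-\pi g_{j+1}$, with $a\in\CC^{s+1}$ and $\pi\in\CC^s$. So, for $0\leq r\leq s$,
$$\|g_j'\|_{\CC^{r+1}}\lesssim\|g_j'\|_{\CC^0}+\|g_{j+1}\|_{\CC^r}.$$
Finitely many iterations give the second claim.
\end{proof}

\section{Proof of Lemma~\ref{lm:var}}

\begin{proof}
We use the classical variance bound for reversible chains (see \cite{KV}). Let $g_0$ be centered, with spectral measure $\varsigma$. Since $(1+e^{-x})/(1-e^{-x})\leq1+2/x$,
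$$\E\Big[\Big(\frac1m\sum_ig_0(X_{i\Delta})\Big)^2\Big]\leq\frac1m\int\frac{1+e^{-\Delta\mu}}{1-e^{-\Delta\mu}}\,\varsigma(d\mu)\leq\frac1m\Big(\|g_0\|_\pi^2+\frac2\Delta\int\frac{\varsigma(d\mu)}\mu\Big).$$
For smooth compactly supported $\eta$ we have $\langle g_0,\eta\rangle=\int\langle g_0,e_z\rangle\eta'(z)\,dz$, and $|\langle g_0,e_z\rangle|=|\bar g_0(z)|$. Hence $\langle g_0,\eta\rangle^2\leq\mathcal E(\eta)\int\bar g_0^2\,dS$, and this extends to the form domain by density. For $\eta=(A+\varepsilon)^{-1}g_0$ we have $\mathcal E(\eta)\leq\langle g_0,\eta\rangle$. Letting $\varepsilon\to0$ gives $\int\mu^{-1}\varsigma(d\mu)\leq\int\bar g_0^2\,dS$.

Apply this to $g_0=g-\pi(g)w$, where $w=\one_{J_1}/\pi(J_1)$. Both $w$ and $\bar w$ are bounded and supported in $J_1$, so the inequality follows. If $g$ is supported in $J_4$, then so is $\bar g$, and $|\bar g|\leq\|g\|_\pi$. Finally, $\E\Lambda=1$ and $\mathrm{Var}(\Lambda)\lesssim m^{-1}(1+\sum_{j=1}^m\beta_X(j))$, with $\beta_X(j)\leq Rj^{-1/R}$ on $\Theta(s,R)$.
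\end{proof}

\section{Proof of Corollary~\ref{cor:power}}

\begin{proof}
The function $\exp(2\int_0^xb/\sigma^2)$ is regularly varying of index $-2d$ at both ends of $\mathbb R$. So Assumption~\ref{ass:erg} holds, and Assumption~\ref{ass:reg} holds with $s=0$ and some $R$. By Karamata's theorem (\cite{BGT}, Section 1.5), for $|z|\geq1$,
$$p(z)\asymp a(z)|z|^{1-2D},\qquad|S(z)|\asymp|z|/a(z),\qquad p(z)|S(z)|\asymp|z|^{2-2D}.$$
Thus $\theta(t)\asymp p(z_t)+p(-z_t)$ for $t\geq1$, where $z_t=t^{1/(2-2D)}$. This is comparable to a regularly varying function of index $-\nu$. Proposition~\ref{prop:mix} with $\psi=\theta$ gives $\beta_X\asymp\theta$. By Potter's bounds, the model belongs to $\Theta(0,R)$ for some $R$. Moreover $N=n^{1-\gamma(\nu+2)+o(1)}$.

In case (i), $N\to\infty$ and Theorem~\ref{thm:upper} applies. If $D=0$, use the translated estimator on each interval $[2j-1,2j+1)$, $j\in\mathbb Z$, and clip it between $0$ and the known bound. Each translated model belongs to some $\Theta(0,R_j)$, and the estimator does not depend on $R_j$. Dominated convergence gives the claim.

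In case (ii), $N\leq1$ for large $n$. The family in Theorem~\ref{thm:lower} then consists of two fixed models, and the conclusion follows.
\end{proof}

\end{document}
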